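# Maps that Commute with Gromov-Wasserstein Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all continuous transformations of (possibly asymmetric) networks that commute with Gromov-Wasserstein (GW) averaging. Apart from degenerate maps that see only the mean edge weight, they are generated by affine changes of that weight, rescaling, two sign changes, and an action of $O(2)$ that mixes in-degrees with out-degrees. In particular, the space of networks has isometry group $\mathrm{Isom}(\mathbb R)\times O(2)\times(\mathbb Z/2)^2$, and every isometric embedding of this infinite-dimensional space into itself is onto. We also treat maps into arbitrary geodesic spaces. As a result, means of pairs determine the GW distance between centered networks up to scale, and a continuous vectorization that turns GW means into arithmetic means retains only the mean edge weight.

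## 1. Introduction

Network data are rarely averaged in the form in which they were collected. Edge weights are shifted and rescaled, degree effects are removed, directed networks are symmetrized, and whole networks are replaced by feature vectors. For labeled matrices of a fixed size, any linear operation of this kind may be performed before or after averaging, with the same outcome.

Unlabeled networks must be aligned before they can be averaged. Chowdhury and Needham [6] developed a Riemannian framework for this task, in which arbitrary square matrices are aligned by optimal Gromov-Wasserstein (GW) couplings. A transformation of the data will usually change the optimal alignment, so even a linear operation need not respect means.

The goal of this paper is to answer the following question: *which transformations of networks commute with GW averaging?* Shifting, rescaling and transposing evidently do. We find several more, including a one-parameter group of isometries that appears only when asymmetric networks are allowed, and we prove that the resulting list is complete.

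### 1.1. Previous Work

GW distance is due to Mémoli [13], and it was extended to networks in [5]. Sturm [16] described its geodesics, curvature and tangent cones. Averaging algorithms were developed in [15, 6, 4], and the metric geometry has since been extended to more general network spaces [18, 3]. To our knowledge, neither the isometries of the space of networks nor the maps preserving its means have been determined.

The closest results concern isometries of related spaces. Kloeckner [10] classified the isometries of the quadratic Wasserstein space over $\mathbb R^d$ and found an exotic flow when $d=1$. Other exponents and base spaces are treated in [7, 11, 1]. The Gromov-Hausdorff space has no nontrivial isometries [9]. Like Lenze [11], we work with uniformly weighted $n$-point objects and lift maps to labeled configurations. Our maps are not assumed to preserve distances or to be onto, so the image of a finite network is not known in advance to be finite.

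Maps that preserve constant speed geodesics are called *affine* in metric geometry. Ohta [14] and Lytchak [12] described affine maps on Riemannian manifolds through holonomy-invariant norms. We borrow this viewpoint and use a lemma of Hitzelberger and Lytchak [8]. In our setting, pairs of networks with two optimal alignments play the role of holonomy.

### 1.2. Contributions

Our main result, Theorem 9, lists all continuous self-maps of the space of networks that commute with averaging. It has two ingredients. Theorem 4 determines the distances induced by any such map into a geodesic space. Proposition 8 classifies the isometric self-embeddings of the space of centered networks. We deduce the full isometry group (Corollary 10), together with obstructions to vectorizing networks and to encoding directed networks as undirected ones. Proofs are collected in the appendix.

## 2. Preliminaries on networks and their means

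### 2.1. Networks and the GW distance

A *network* is a triple $X=(X,\omega_X,\mu_X)$, where $\mu_X$ is a Borel probability measure on a Polish space and $\omega_X\in L^2(\mu_X\otimes\mu_X)$. Elements of this $L^2$ space are called *kernels* on $X$. We write $h\otimes k$ for the kernel $h(x)k(x')$ and $\|\cdot\|$ for $L^2$ norms. The GW distance is
$$d(X,Y)=\min_\pi\|\omega_X-\omega_Y\|_{L^2(\pi\otimes\pi)},$$
where $\pi$ ranges over couplings of $\mu_X$ and $\mu_Y$. We omit the customary factor $\frac12$. The minimum is attained, and linear interpolation of the kernels over an optimal coupling is a geodesic [16, 6]. Identifying networks at distance zero gives a geodesic space $[\mathcal N]$. Its points are written $[X]$, or $[\omega_X]$ when the measure space is understood.

Let $\langle X,Y\rangle_\pi$ be the inner product of $\omega_X$ and $\omega_Y$ in $L^2(\pi\otimes\pi)$, and put $\Gamma(X,Y)=\max_\pi\langle X,Y\rangle_\pi$. Then
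$$d(X,Y)^2=\|\omega_X\|^2+\|\omega_Y\|^2-2\Gamma(X,Y).\tag{1}$$

### 2.2. Pullbacks and blow-ups

If $\kappa:Z\to X$ is measure-preserving, the *pullback* $\kappa^*\omega_X(z,z')=\omega_X(\kappa z,\kappa z')$ represents $[X]$.

Let $M_n$ be the space of $n\times n$ matrices, viewed as kernels on $\{1,\dots,n\}$ with the uniform measure. Replacing every node by $m$ copies is a pullback $M_n\to M_{nm}$, called a *blow-up*. The classes of matrices are dense in $[\mathcal N]$: approximate a kernel by a step function, make the masses rational, and blow up.

### 2.3. Fréchet means

A *Fréchet mean* of finitely many points minimizes the sum of squared distances to them. In a geodesic space, the Fréchet means of two points are exactly their midpoints. Since means need not be unique, we impose a condition only when there is no ambiguity.

**Definition 1.** Let $\mathcal M$ be a geodesic metric space. A map $\Phi:[\mathcal N]\to\mathcal M$ *commutes with averaging* if it is continuous and, whenever $[Z]$ is the unique Fréchet mean of $[X]$ and $[Y]$, the point $\Phi[Z]$ is a Fréchet mean of $\Phi[X]$ and $\Phi[Y]$.

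## 3. Symmetries of $[\mathcal N]$

### 3.1. Degree rotations

Define the *mean weight* of $X$ and its centered *out-degree* and *in-degree* by
$$c_X=\iint\omega_X\,d\mu_X\,d\mu_X,\qquad f_X(x)=\int\omega_X(x,\cdot)\,d\mu_X-c_X,\qquad g_X(x)=\int\omega_X(\cdot,x)\,d\mu_X-c_X.$$
The classical two-way analysis of variance decomposition is
$$\omega_X=c_X+f_X\otimes1+1\otimes g_X+s_X+a_X,$$
where $s_X$ is symmetric, $a_X$ is antisymmetric, and both integrate to zero in each variable. The five terms are orthogonal, and the decomposition commutes with pullbacks. Pulling two networks back to $(X\times Y,\pi)$ therefore gives
$$\langle X,Y\rangle_\pi=c_Xc_Y+\int(f_Xf_Y+g_Xg_Y)\,d\pi+\langle s_X,s_Y\rangle_\pi+\langle a_X,a_Y\rangle_\pi.\tag{2}$$

Call $X$ *centered* if $c_X=0$. Let $[\mathcal N]_0$ be the space of centered networks, and let $V_n\subset M_n$ be the space of centered matrices. Write $X^\circ$ for $X$ with the kernel $\omega_X^\circ=\omega_X-c_X$. By (1) and (2),
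$$d(X,Y)^2=(c_X-c_Y)^2+d(X^\circ,Y^\circ)^2,$$
and both distances have the same optimal couplings. Thus $[\mathcal N]=\mathbb R\times[\mathcal N]_0$, and Fréchet means are computed separately in the two factors.

Let $G=O(2)\times\{\pm1\}^2$. An element $R=(Q,\varepsilon_s,\varepsilon_a)$ acts on centered kernels by
$$(f,g)\mapsto Q(f,g),\qquad s\mapsto\varepsilon_s s,\qquad a\mapsto\varepsilon_a a,$$
where $Q$ is applied at each node. This preserves (2) for every coupling, so $G$ acts on $[\mathcal N]_0$ by isometries. It acts on $[\mathcal N]$ by leaving the mean weight fixed.

**Example 1.** A single directed edge of weight $4$ between two nodes of equal mass has $c=1$, $f=(1,-1)$ and $g=-f$. The quarter turn $(f,g)\mapsto(-g,f)$ sends
$$\begin{pmatrix}0&4\\0&0\end{pmatrix}\longmapsto\begin{pmatrix}2&2\\2&-2\end{pmatrix}.$$
A flow of isometries thus carries a directed network to an undirected one. In particular, symmetry of a network cannot be read off from the metric space $[\mathcal N]$.

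### 3.2. Log map

The log map of [6] depends in general on a choice of coupling and requires a blow-up. At an interior point of a geodesic, neither complication occurs. The proof adapts the usual argument for Wasserstein geodesics [2, Section 7.2]; see also [16, Section 3].

**Lemma 2.** *Suppose that $r=d(X,Z)>0$, $r'=d(Z,Y)>0$ and $d(X,Y)=r+r'$.*

1. *Exactly one kernel $v$ on $Z$ satisfies $[\omega_Z+v]=[Y]$ and $\|v\|=r'$. Denoting it by $\log_ZY$, we have $\frac1r\log_ZX=-\frac1{r'}\log_ZY$.*
2. *If $Z$ is the pullback of $Z'$ under $\kappa$, then $\log_ZY=\kappa^*\log_{Z'}Y$.*
3. *The points $[Z]$ and $[Y]$ have a unique midpoint.*

Near a finite network, distances can be computed explicitly. Two distinct nodes are *twins* if they have equal rows and equal columns. An *automorphism* is a permutation preserving the kernel and the measure. The first part below is a form of [6, Proposition 5].

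**Lemma 3.** *Let $A_0$ be a kernel on a finite set with a fully supported probability measure.*

1. *There is $\epsilon>0$, depending only on the entries of $A_0$, such that $d(A_0,A_0+U)=\|U\|$ whenever $\max|U_{ij}|\le\epsilon$.*
2. *If $A_0$ has no twins, then for all kernels $A,B$ sufficiently close to $A_0$,*
$$d(A,B)=\min_{\sigma\in\mathrm{Aut}(A_0)}\|B-\sigma A\|.$$

### 3.3. Maps into geodesic spaces

**Theorem 4.** *A map $\Phi:[\mathcal N]\to\mathcal M$ commutes with averaging if and only if there is a seminorm $\nu$ on $\mathbb R^2$, with $\nu(c,-r)=\nu(c,r)$, such that*
$$d_{\mathcal M}(\Phi[X],\Phi[Y])=\nu\big(c_Y-c_X,\;d(X^\circ,Y^\circ)\big)\quad\text{for all }X,Y.$$

Such a map either collapses all centered networks to a point or multiplies all distances between them by one positive constant. The second possibility is excluded for many familiar targets.

**Corollary 5.** *If midpoints in $\mathcal M$ are unique and $\Phi$ commutes with averaging, then $\Phi[X]=\gamma(c_X)$, where $\gamma:\mathbb R\to\mathcal M$ is constant or a constant speed geodesic line.*

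### 3.4. Isometric embeddings

We first represent the images of all matrices of a given size on one probability space.

**Lemma 6.** *Let $\Psi:[\mathcal N]_0\to[\mathcal N]_0$ be an isometric embedding and let $n\ge4$. There are a centered network $Z$ and a linear isometry $L$ from $V_n$ into the centered kernels on $Z$ such that*
$$\Psi[A]=[\omega_Z+LA]\quad\text{for all }A\in V_n.$$

We then recognize the components of a kernel from $\Gamma$. Call centered networks $X,Y$ *uncorrelated* if $\langle X,Y\rangle_\pi=0$ for every coupling. Equivalently, $\Gamma(X,Y)=\Gamma(X,-Y)=0$, where $-Y$ has kernel $-\omega_Y$.

**Definition 2.** The *type* $T(X)\subset\mathbb R^2\oplus\mathbb R\oplus\mathbb R$ of a centered network is the direct sum of the span of the essential range of $(f_X,g_X)$, the third axis if $s_X\ne0$, and the fourth axis if $a_X\neq0$.

**Lemma 7.** *Let $X$ and $Y$ be centered.*

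1. *They are uncorrelated if and only if $T(X)\perp T(Y)$.*
2. *If $T(X)=T(Y)$ is a line other than the third axis, then $\Gamma(X,Y)>0$.*

These lemmas force $L$ to respect the decomposition of Section 3.1. The images of the degree functions then partition $Z$ into $n$ sets of equal mass, which leads to the following result.

**Proposition 8.** *Every isometric embedding $[\mathcal N]_0\to[\mathcal N]_0$ is given by an element of $G$.*

### 3.5. Classification

**Theorem 9.** *A map $\Phi:[\mathcal N]\to[\mathcal N]$ commutes with averaging if and only if it has one of the following forms:*

- *(a) $\Phi[X]=[X,\;\alpha c_X+\beta+\lambda R\omega_X^\circ,\;\mu_X]$, with $\alpha,\beta\in\mathbb R$, $\lambda>0$ and $R\in G$;*
- *(b) $\Phi[X]=[Y,\;\omega_Y+\alpha c_X,\;\mu_Y]$, with $\alpha\in\mathbb R$ and a fixed network $Y$.*

*Each of these maps sends every Fréchet mean of a finite collection to a Fréchet mean of the image collection.*

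**Corollary 10.** *Every isometric embedding of $[\mathcal N]$ into itself is onto, and*
$$\mathrm{Isom}([\mathcal N])\cong\mathrm{Isom}(\mathbb R)\times O(2)\times(\mathbb Z/2)^2.$$

The first assertion fails for the quadratic Wasserstein space over $\mathbb R$. There, adding a fixed strictly increasing quantile function is an isometric embedding that misses every Dirac measure.

**Remark 11.** The same results hold for the space of symmetric networks, that is, for Sturm's gauged measure spaces. In that case $G$ is replaced by the four sign changes of $f=g$ and $s$, and the isometry group is $\mathrm{Isom}(\mathbb R)\times(\mathbb Z/2)^2$. The required changes are given at the end of the appendix.

## 4. Examples

### 4.1. Vectorization

Tangent space methods replace networks by vectors in a Hilbert space. One might hope to choose these vectors so that GW means become arithmetic means. By Corollary 5, a continuous map on $[\mathcal N]$ with this property has the form $[X]\mapsto v_0+c_Xv_1$. This holds even if the property is required only for pairs whose mean is unique.

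### 4.2. Removing asymmetry

In [6, Appendix D], a kernel is split into symmetric and antisymmetric parts $S+K$ and deformed to $S+\theta K$. This operation fixes all symmetric networks. If it commutes with averaging, it must therefore have form (a) with $\lambda=1$. It also multiplies the norm of an antisymmetric kernel by $|\theta|$. Hence it commutes with averaging exactly when $\theta=\pm1$.

More generally, a map of form (a) sends networks with $a_X\ne0$ to asymmetric networks. Any encoding of directed networks by undirected ones that commutes with averaging must therefore have the degenerate form (b), however many auxiliary nodes it uses.

## 5. Discussion

We have classified the transformations that can be exchanged with GW averaging on the full space of networks. The degree rotations preserve all distances and all optimal couplings. An analysis based only on these quantities cannot distinguish a dataset from its rotated copies.

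Two directions remain. The proof of Proposition 8 uses kernels of both signs and of arbitrary size, so it does not classify maps defined only on a bounded class such as graphons. Our results also concern exact commutation. A quantitative version of Corollary 5 would give lower bounds on the averaging error of tangent space methods.

## A. Proofs

### Proof of Lemma 2

Choose representatives of $[X]$ and $[Y]$, and optimal couplings $\pi$ of $(X,Z)$ and $\pi'$ of $(Z,Y)$. Glue them so that $x$ and $y$ are conditionally independent given $z$. On the square of the glued space,
$$r+r'\le\|\omega_Y-\omega_X\|\le\|\omega_Z-\omega_X\|+\|\omega_Y-\omega_Z\|=r+r'.$$
Equality in the triangle inequality gives
$$\frac{\omega_Z-\omega_X}{r}=\frac{\omega_Y-\omega_Z}{r'}\quad\text{a.e.}$$
The two sides are conditionally independent given $(z,z')$. A random variable independent of itself is constant, so their common value is a kernel $u$ on $Z$. The left side determines $u$ from $(X,\pi)$ alone, and the right side determines it from $(Y,\pi')$ alone. Hence $u$ does not depend on any of the choices.

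The kernel $v=r'u$ has the properties in (1). Conversely, if $v$ has these properties, the diagonal coupling of $Z$ with the representative $(Z,\omega_Z+v,\mu_Z)$ of $[Y]$ is optimal, so $v=r'u$. Likewise $\log_ZX=-ru$. This proves (1), and (2) follows from uniqueness.

If $W$ is a midpoint of $Z$ and $Y$, the triangle inequality gives $d(X,W)=r+r'/2$. Part (1), applied to $X,Z,W$, gives $[W]=[\omega_Z+r'u/2]$. This proves (3). ∎

### Proof of Lemma 3

For (1), let $\epsilon$ be half the least nonzero gap between entries of $A_0$, or any positive number if $A_0$ is constant. Then
$$|(A_0)_{jl}+U_{jl}-(A_0)_{ik}|\ge|U_{jl}|$$
for all indices. Every coupling therefore has distortion at least $\|U\|$, and the diagonal coupling attains this value.

For (2), consider a self-coupling of $A_0$ with zero distortion. If it matched one node to two distinct nodes, those two would be twins. It is therefore induced by an automorphism. By compactness, every optimal coupling $\pi$ of $A,B$ is close to one of these finitely many couplings when $A,B$ are close to $A_0$. After relabeling by an automorphism, we may assume that $\pi$ is close to the diagonal coupling $\Delta$.

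Write $\pi=\Delta+D$, and let $e$ be its off-diagonal mass. The off-diagonal entries of $D$ are nonnegative with sum $e$, and its diagonal entries are nonpositive with sum $-e$. The squared distortion of $\pi$ minus that of $\Delta$ is
$$\sum_{i,j}K_{ij}D_{ij}+O(e^2),\qquad K_{ij}=\sum_k\mu_k\big((A_{ik}-B_{jk})^2+(A_{ki}-B_{kj})^2\big),$$
where $\mu_k$ are the node masses and the error is uniform near $A_0$. At $A=B=A_0$ we have $K_{ii}=0$, and $K_{ij}>0$ for $i\ne j$ because there are no twins. Thus, for some $\eta>0$, all nearby $A,B$ satisfy $K_{ii}\le\eta$ and $K_{ij}\ge2\eta$ for $i\neq j$. The difference is at least $\eta e-O(e^2)$. Since $e$ is small, optimality forces $e=0$. ∎

### Matrices without automorphisms

Let $\Omega_n\subset M_n$ be the set of matrices with no nontrivial automorphism.

**Lemma 12.** *Let $n\ge3$, and let $V$ be $M_n$ or $V_n$. The set $\Omega_n\cap V$ is open, dense and connected in $V$. For each $A_0\in\Omega_n\cap V$, the map $A\mapsto[A]$ is isometric near $A_0$, and the segment from $A_0$ to $B$ lies in $\Omega_n$ for a dense set of $B\in V$.*

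*Proof.* Transposing two twins is an automorphism, so the local isometry follows from Lemma 3(2).

For a permutation $\sigma\ne1$, choose a vector $h$ with sum zero and $k=h\circ\sigma-h\ne0$. If $\sigma$ fixes $\alpha\,\mathrm{diag}(h)+\beta(h\otimes1+1\otimes h)$, then $\beta(k_i+k_j)=0$ for all $i\ne j$. As $n\geq3$, this forces $\beta=0$, and then $\alpha=0$. The fixed space $F_\sigma\subset V$ thus has codimension at least two.

It follows that $\Omega_n\cap V$ is open and dense. A segment from $A_0$ to $B$ can meet $F_\sigma$ only if $B$ lies in the proper subspace $F_\sigma+\mathbb RA_0$. The segments from $A_0$ that avoid every $F_\sigma$ form a dense connected subset of $\Omega_n\cap V$. ∎

### Proof of Theorem 4

Suppose that the formula holds. Then $\Phi$ is Lipschitz. A midpoint in $\mathbb R\times[\mathcal N]_0$ is a midpoint in both factors, so $\Phi$ sends all midpoints to midpoints.

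Conversely, suppose that $\Phi$ commutes with averaging. Define the continuous pseudometric $\rho(X,Y)=d_{\mathcal M}(\Phi[X],\Phi[Y])$.

*Step 1: geodesics.* Every constant speed geodesic $\gamma:[0,1]\to[\mathcal N]$ satisfies
$$\rho(\gamma(t),\gamma(t'))=|t-t'|\,\rho(\gamma(0),\gamma(1)).\tag{3}$$
Indeed, two interior points of $\gamma$ have a unique midpoint by Lemma 2(3). Bisecting $[t,t']\subset(0,1)$ repeatedly gives $2^k$ steps, each of $\rho$-length $2^{-k}\rho(\gamma(t),\gamma(t'))$. These lengths add up to the distance between the endpoints. By the triangle inequality, the same is true for every consecutive run of steps. Continuity gives (3).

*Step 2: a seminorm on matrices.* We use [8, Lemma 4.1]: *a metric on a convex subset of a real vector space, for which all linear segments are constant speed geodesics, is induced by a norm.*

Fix $n\ge5$. By Lemma 12 and (3), this applies to $\rho(A,B)+\|B-A\|$ on small balls in $\Omega_n$. On each such ball, $\rho$ is therefore translation invariant and homogeneous, so it is induced by a seminorm. The seminorms agree on overlapping balls, and $\Omega_n$ is connected. We obtain a single seminorm $N_n$ on $M_n$.

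We claim that, for all $A,B\in M_n$,
$$d(A,B)=\|B-A\|\quad\Longrightarrow\quad\rho(A,B)=N_n(B-A).\tag{4}$$
The hypothesis says that the segment from $A$ to $B$ is a geodesic. If the segment meets $\Omega_n$, the conclusion follows from (3). By Lemma 3(1), we thus have $\rho(A,A+U)=N_n(U)$ for all small $U$ with $A+U\in\Omega_n$. Density extends this to all small $U$, and (3) then proves (4) in general.

Taking $A=0$ gives $N_n(U)=\rho(0,U)$. In particular, the seminorms are compatible with blow-ups.

*Step 3: pairs with two optimal alignments.* For a transposition $\sigma=(i\,j)$, let $E_\sigma=\{U\in M_n:\sigma U=-U\}$. Let $A_0$ be diagonal, with positive diagonal entries that are distinct except that the $i$th and $j$th agree. It has no twins, and its automorphism group is $\{1,\sigma\}$.

Given $u,u'\in E_\sigma$ of equal norm and $w\perp E_\sigma$, put
$$A=A_0+\tfrac t2(u'-u),\qquad B=A_0+tw+\tfrac t2(u+u').$$
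Then $B-A=t(w+u)$ and $B-\sigma A=t(w+u')$. These have the same norm, which equals $d(A,B)$ for small $t>0$ by Lemma 3(2). Since $[\sigma A]=[A]$, (4) gives
$$N_n(w+u)=N_n(w+u').$$
Thus $N_n$ is invariant under $O(E_\sigma)$, acting trivially on $E_\sigma^\perp$.

Invariance under $O(E)$ and $O(F)$ implies invariance under $O(E+F)$ whenever $E\cap F$ contains a unit vector $e$. To see this, let $\mathcal G$ be the closure of the group they generate. Given $x$, choose $y\in\mathcal Gx$ maximizing $\langle y,e\rangle$. The projections of $y$ to $E$ and to $F$ are nonnegative multiples of $e$, so the same holds for its projection to $E+F$. Hence $N_n(x)=N_n(y)$ depends only on the norm of the component of $x$ in $E+F$ and on its component in $(E+F)^\perp$.

For disjoint transpositions $(i\,j)$ and $(k\,l)$, both spaces $E_\sigma$ contain the symmetrization of $(e_i-e_j)\otimes(e_k-e_l)$. The disjointness graph on transpositions is connected for $n\ge5$. Therefore $N_n$ is invariant under $O(E_n)$, where $E_n=\sum_\sigma E_\sigma$. The orthogonal complement of $E_n$ consists of the permutation-invariant matrices, so
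$$E_n=\{U\in V_n:\operatorname{tr}U=0\}.$$

Let $J$ be the all-ones matrix, and set $\nu(c,r)=N_n(cJ+re)$ for a unit vector $e\in E_n$. This is a seminorm, even in $r$ and independent of $e$. It is also independent of $n$, because blow-up maps $E_n$ isometrically into $E_{nm}$.

The $m$-fold blow-up of $U\in V_n$ lies at distance $|\operatorname{tr}U|/(n\sqrt{nm-1})$ from $E_{nm}$, and this tends to zero as $m\to\infty$. Continuity of $\rho(0,\cdot)$ now gives
$$N_n(U)=\nu(c_U,\|U^\circ\|)\quad\text{for all }U\in M_n.\tag{5}$$

*Step 4: arbitrary networks.* Let $X,Y$ be finite, with optimal coupling $\pi$. Pull them back to kernels $A$ and $A+U$ on the support of $\pi$. Choose $t\in(0,1]$ so small that Lemma 3(1) applies to $A$ and $tU$. This choice does not depend on the node masses.

Replace $\pi$ by a positive rational probability vector on the same set. After blowing up, (4) and (5) give
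$$\rho(A,A+tU)=t\,\nu(c_U,\|U^\circ\|),$$
with all terms computed for the new masses. Letting these masses tend to $\pi$ gives the same identity for $\pi$. By (3),
$$\rho(X,Y)=\nu(c_U,\|U^\circ\|)=\nu\big(c_Y-c_X,d(X^\circ,Y^\circ)\big).$$
Finite networks are dense, so the formula holds everywhere. ∎

### Proof of Corollary 5

Take $A_0$ and $\sigma$ as in Step 3 above, and choose nonzero orthogonal $u_1,u_2\in E_\sigma$. For small $t>0$, Lemma 3(2) shows that both matrices $A_0+\frac t2(u_2\pm u_1)$ are midpoints of $[A_0+tu_1]$ and $[A_0+tu_2]$. They have the same mean weight and lie at distance $t\min(\|u_1\|,\|u_2\|)>0$.

By Theorem 4, $\Phi$ preserves all midpoints, so these two have the same image. Thus $\nu(0,1)=0$, and $\nu(c,r)=|c|\,\nu(1,0)$. ∎

### Proof of Lemma 6

Fix $A_0\in\Omega_n\cap V_n$ and a representative $(Z,\omega,\mu_Z)$ of $\Psi[A_0]$. For small nonzero $U\in V_n$, Lemma 12 shows that $\Psi[A_0]$ is a midpoint of $\Psi[A_0\pm U]$, at distance $\|U\|$ from each. Let $LU$ be the log of $\Psi[A_0+U]$ at this representative, and put $L0=0$. Then
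$$\|LU\|=\|U\|,\qquad L(-U)=-LU,\qquad\|LU-LU'\|\ge\|U-U'\|.$$
The last inequality holds because the diagonal coupling bounds the GW distance from above. Hence $\langle LU,LU'\rangle\le\langle U,U'\rangle$, and replacing $U'$ by $-U'$ gives equality. So $L$ extends to a linear isometry on $V_n$.

Now let $U\neq0$ be such that the segment from $A_0$ to $A_0+U$ lies in $\Omega_n$, and put $\gamma(t)=\Psi[A_0+tU]$. Let $\tau\in(0,1]$ be maximal such that $\gamma(t)=[\omega+tLU]$ on $[0,\tau]$.

Suppose that $\tau<1$. For all small $\eta>0$, the point $\gamma(\tau)$ is a midpoint of $\gamma(\tau\pm\eta)$, at distance $\eta\|U\|$ from each. At the representative $\omega+\tau LU$, Lemma 2(1) identifies the log of $\gamma(\tau-\eta)$ as $-\eta LU$. The log of $\gamma(\tau+\eta)$ is then $\eta LU$, which contradicts maximality.

Thus $\Psi[A_0+U]=[\omega+LU]$ for a dense set of $U$, and by continuity for all $U$. Put $\omega_Z=\omega-LA_0$. All the kernels $\omega_Z+LA$ are centered, so $\omega_Z$ and all $LA$ are centered. ∎

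### Proof of Lemma 7

Networks with orthogonal types are uncorrelated by (2).

For the other assertions, take bounded mean-zero functions $\phi_1,\phi_2$ on $X$ and $\psi_1,\psi_2$ on $Y$. For small $|t|$, the density $1+t\sum_k\phi_k(x)\psi_k(y)$ with respect to $\mu_X\otimes\mu_Y$ defines a coupling $\pi$. Viewing kernels as bilinear forms, we obtain from (2)
$$\begin{aligned}\langle X,Y\rangle_\pi={}&t\sum_k\Big(\int\phi_k\,(f_X,g_X)\,d\mu_X\Big)\cdot\Big(\int\psi_k\,(f_Y,g_Y)\,d\mu_Y\Big)\\&+t^2\sum_{k,l}s_X(\phi_k,\phi_l)\,s_Y(\psi_k,\psi_l)+2t^2a_X(\phi_1,\phi_2)\,a_Y(\psi_1,\psi_2).\end{aligned}$$
The vectors $\int\phi\,(f_X,g_X)\,d\mu_X$ span the $\mathbb R^2$ part of $T(X)$, and similarly for $Y$.

Suppose that the expression always vanishes, and first take $\phi_2=0$. The linear term shows that the $\mathbb R^2$ parts of the types are orthogonal. The quadratic term gives $s_X=0$ or $s_Y=0$, by polarization. Allowing general $\phi_2$ then gives $a_X=0$ or $a_Y=0$. This proves (1).

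In the situation of (2), only the first term or only the last term is present. It can be made nonzero, and then positive by changing the sign of $t$ or of $\psi_1$, respectively. ∎

### Proof of Proposition 8

Let $\Psi$ be an isometric embedding. Fix $n\ge4$, and take $Z$ and $L$ from Lemma 6. For $t>0$ we have
$$d(\omega_Z/t+LA,\;\omega_Z/t+LB)=d(A,B).$$
Letting $t\to\infty$ and using (1) gives
$$\Gamma(LA,LB)=\Gamma(A,B).\tag{6}$$
In particular, $L$ preserves uncorrelated pairs.

We also have $d(\omega_Z,\omega_Z+tLB)=\|tLB\|$ for all real $t$. The diagonal coupling therefore maximizes $\langle\omega_Z,\omega_Z+tLB\rangle_\pi$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $\langle\omega_Z,LB\rangle_\pi$ is independent of $\pi$. It vanishes for the product coupling, so $\omega_Z$ is uncorrelated with every $LB$.

*Step 1: types.* Let $H\subset\mathbb R^n$ be the space of vectors with sum zero. For a unit vector $q\in\mathbb R^2$, put
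$$W_q=\{q_1\,h\otimes1+q_2\,1\otimes h:h\in H\}.$$
Let $W_s$ and $W_a$ be the symmetric and antisymmetric matrices with zero row and column sums. For each such space $W$, let $T(LW)$ be the sum of the types of the elements of $LW$.

For every $q$, the spaces $W_q,W_{q^\perp},W_s,W_a$ are pairwise uncorrelated. By Lemma 7(1), the types of their images are four nonzero, pairwise orthogonal subspaces of $\mathbb R^4$. Each is therefore a line. By Definition 2, it is a line in $\mathbb R^2$, the third axis or the fourth axis. The type of $\omega_Z$ is orthogonal to all four lines, so $\omega_Z=0$.

For $0\ne h\in H$ we have $\Gamma(h\otimes h,-h\otimes h)=0$, since the pairing is $-\big(\int h(x)h(y)\,d\pi\big)^2$. By (6) and Lemma 7(2), $T(LW_s)$ is the third axis.

Suppose that one of $T(LW_{(1,0)})$ and $T(LW_{(0,1)})$ were the fourth axis. The other would lie in $\mathbb R^2$, and $L(h\otimes1+1\otimes h)$ would have a two-dimensional type. This is impossible, because $T(LW_q)$ is a line for $q=(1,1)/\sqrt2$. So these two types are orthogonal lines in $\mathbb R^2$, and $T(LW_a)$ is the fourth axis.

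After composing $\Psi$ with an element of $G$, we may write
$$L(h\otimes1)=\phi h\otimes1,\qquad L(1\otimes h)=1\otimes\psi h,$$
where $\phi,\psi$ are linear isometries from $H$ into the mean-zero functions on $Z$. Taking $q=(1,1)/\sqrt2$ again shows that all pairs $(\phi h,\psi h)$ take values in one fixed line. Since $\|\phi h\|=\|\psi h\|$, we get $\psi=\pm\phi$. Composing with a reflection if necessary, we assume $\psi=\phi$.

*Step 2: recovering the nodes.* Write $\phi h(z)=\sum_iv_i(z)h(i)$, with $v:Z\to H$ measurable. Let $P\subset H$ be the support of the law of $v$. For $S\subset\{1,\dots,n\}$ put $h_S=\mathbf 1_S-|S|/n$, and abbreviate $h_i=h_{\{i\}}$. Then $\phi h_i=v_i$.

For $i\ne j$, the pairing of $h_i\otimes1$ with $-h_j\otimes1$ is $n^{-2}-\pi_{ij}$, which the diagonal coupling maximizes. Since $L$ preserves both inner products and $\Gamma$, the diagonal coupling of $Z$ maximizes the correlation of $v_i$ with $-v_j$. Every coupling of their laws lifts to a self-coupling of $\mu_Z$ by gluing. Their joint law is therefore an optimal plan for quadratic transport on the line. Such a plan has monotone support [17, Chapter 2], so
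$$(p_i-p_i')(p_j-p_j')\le0\qquad(p,p'\in P,\ i\ne j).$$
A nonzero difference $p-p'$ thus has at most one positive and at most one negative coordinate. Its coordinates sum to zero, so it is a multiple of some $e_i-e_j$.

These differences span $H$. Otherwise some nonzero $h$ would have $\phi h$ constant, and hence zero.

Fix $p^0\in P$, and regard the supports of the nonzero vectors $p-p^0$ as the edges of a graph on $\{1,\dots,n\}$. The graph is connected, because these vectors span $H$. Any two edges meet, since otherwise a difference would have four nonzero coordinates. As $n\ge4$, the graph is a star. Let $i$ be its center.

If $p-p^0=t(e_j-e_i)$ and $p'-p^0=t'(e_k-e_i)$ are nonzero and $j\ne k$, then $t=t'$, since otherwise $p-p'$ would have three nonzero coordinates. The star has more than one leaf, so all these coefficients agree. Hence
$$P=\{p^0+t(e_j-e_i):1\le j\le n\}$$
for a single $t\ne0$.

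Consequently there is a measurable map $\kappa:Z\to\{1,\dots,n\}$ such that $\phi h-t\,h\circ\kappa$ is constant for every $h$. Let $m_j=\mu_Z(\kappa^{-1}(j))$. For $j\ne k$,
$$-n^{-2}=\langle h_j,h_k\rangle=\langle\phi h_j,\phi h_k\rangle=-t^2m_jm_k.$$
It follows that all $m_j$ equal $1/n$ and that $t=\pm1$. The constants vanish because $\phi h$ has mean zero. Composing with $Q=-I$ if necessary, we obtain $\phi h=h\circ\kappa$.

*Step 3: the remaining components.* Let $\mathcal P$ be a partition of $\{1,\dots,n\}$, and let $0\neq U\in V_n$ be constant on products of its blocks. Choose $h\in H$ whose level sets are the blocks, and put $A=h\otimes1$. Collapsing the blocks gives a finite network $\bar A$ with no twins and no nontrivial automorphisms.

By Lemma 3(2), $[A]$ is a midpoint of $[A\pm tU]$, at distance $t\|U\|$ from each, for small $t>0$. Applying $\Psi$ and Lemma 2(1), we see that $tLU$ is the log of $[LA+tLU]$ at $(Z,LA,\mu_Z)$. By Step 2, this network is a pullback of $\bar A$. Lemma 2(2) now shows that $LU(z,z')$ depends only on the blocks containing $\kappa(z)$ and $\kappa(z')$.

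Taking the partition into singletons, we may regard $L$ as a linear isometry of $V_n$ itself. It fixes every $W_q$ pointwise, preserves $W_s$ and $W_a$, and preserves the block-constant matrices of every partition.

For a nonempty proper subset $S$, the elements of $W_s$ that are block-constant for $\{S,S^c\}$ are the multiples of $h_S\otimes h_S$. Hence
$$L(h_S\otimes h_S)=\varepsilon_S\,h_S\otimes h_S,\qquad\varepsilon_S=\pm1.$$
Since $\langle h_S,h_1\rangle=h_S(1)/n\ne0$ and $L$ preserves inner products, all these signs agree. The matrices with $|S|\le2$ span $W_s$, so $L$ acts on $W_s$ by a single sign.

Similarly, put $h_i\wedge h_j=h_i\otimes h_j-h_j\otimes h_i$. Its multiples are the elements of $W_a$ that are block-constant for the partition into $\{i\}$, $\{j\}$ and the remaining nodes. So $L$ multiplies it by a sign. For distinct $i,j,k$,
$$\langle h_i\wedge h_j,\;h_i\wedge h_k\rangle=-2/n^3\ne0,$$
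so all these signs agree. These matrices span $W_a$.

Undoing the compositions made above, we conclude that $\Psi$ agrees on $V_n$ with some $R_n\in G$.

*Step 4: passage to the limit.* Since $G$ is compact, a subsequence of $(R_{k!})$ converges to some $R\in G$. For $A\in V_n$ and all large $k$, blowing up gives $\Psi[A]=R_{k!}[A]$. Hence $\Psi[A]=R[A]$, and density gives $\Psi=R$. ∎

### Proof of Theorem 9

Each listed map is the product of an affine map of $\mathbb R$ with either a bijective similarity of $[\mathcal N]_0$ or a constant map. It therefore preserves Fréchet means of all finite collections.

Conversely, suppose that $\Phi$ commutes with averaging. So do its components $\Phi_1:[\mathcal N]\to\mathbb R$ and $\Phi_0:[\mathcal N]\to[\mathcal N]_0$. Corollary 5 gives $\Phi_1[X]=\alpha c_X+\beta$.

Let $\nu$ be the seminorm of $\Phi_0$ from Theorem 4, and put $b=\nu(1,0)$. Let $\omega_t$ represent the image under $\Phi_0$ of the one-node network of weight $t$. For $t>0$ we have $\|\omega_{\pm t}\|\le\|\omega_0\|+bt$. These kernels are centered, so the product coupling gives
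$$4b^2t^2=d(\omega_t,\omega_{-t})^2\le\|\omega_t\|^2+\|\omega_{-t}\|^2\le2(\|\omega_0\|+bt)^2.$$
Letting $t\to\infty$ yields $b=0$. Thus $\nu(c,r)=\lambda|r|$ for some $\lambda\ge0$, and $\Phi_0[X]$ depends only on $[X^\circ]$.

If $\lambda=0$, then $\Phi_0$ is constant and $\Phi$ has form (b). Otherwise $\lambda^{-1}\Phi_0$ restricts to an isometric embedding of $[\mathcal N]_0$ into itself, and Proposition 8 gives form (a). ∎

### Proof of Corollary 10

An isometric embedding preserves midpoints. By Theorem 9 it has form (a), with $|\alpha|=\lambda=1$. All such maps are bijective isometries, so it remains to show that $G$ acts faithfully.

Take a centered three-node network $X$ with distinct masses, linearly independent $f_X,g_X$, and nonzero $s_X,a_X$. Its three degree pairs are distinct and span $\mathbb R^2$. Suppose that $R[X]=[X]$. A coupling with zero distortion matches equal degree pairs, so it is induced by a mass-preserving permutation. That permutation is the identity. Hence $R\omega_X=\omega_X$, which forces $R=1$. ∎

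### Proof of Remark 11

Midpoints of symmetric networks are symmetric, since Lemma 2 expresses a midpoint as the average of two kernels representing the endpoints. The proofs of Lemma 12, Theorem 4, Corollary 5 and Lemma 6 apply to symmetric matrices without change, as all the test matrices can be taken symmetric.

In Step 1 of the proof of Proposition 8, only $W_s$ and $W_q$ with $q=(1,1)/\sqrt2$ remain. All types lie in the sum of $\mathbb Rq$ and the third axis. The two image types are orthogonal and nonzero, so they are these two lines, and $\omega_Z=0$. Lemma 7(2) again assigns the third axis to $W_s$. Steps 2–4 apply with $h\otimes1+1\otimes h$ in place of $h\otimes1$ and with $W_a$ omitted.

The proof of Theorem 9 is unchanged. Faithfulness follows as above from a centered two-node network with unequal masses and nonzero $f$ and $s$. ∎
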